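# Nearly Optimal Acceleration with Three Alternating Fejér Monotone Sequences for Nonexpansive Mappings and Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternated inertial methods try to speed up an iteration while keeping a subsequence Fejér monotone. We show that almost full acceleration is compatible with Fejér monotonicity along every residue class modulo three. Let $T$ be a nonexpansive mapping on a real Hilbert space, with a fixed point at distance $R$ from the initial point. For a budget of $N$ evaluations fixed in advance, our method reaches the residual $O(R\log^2N/N)$. This is within a factor $\log^2N$ of the dimension-free lower bound for all deterministic methods. The evaluation points form three Fejér monotone runs, so the distance to a fixed point can increase at only two steps. With $m\ge3$ runs the logarithmic factor becomes $(\log N)^{2^{4-m}}$. For solvable monotone variational inequalities with a known Lipschitz constant $L$, we obtain the residual $O(LR\log^3N/N)$ from $N$ projections. There the monotonicity concerns the iterates, and not the nearby trial points. The methods store $O(N)$ vectors.

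**Key Words and Phrases:** Variational inequality, nonexpansive mapping, Fejér monotonicity, alternated inertial method, acceleration, oracle complexity.

**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

The purpose of this paper is to show that an iterative method can be almost fully accelerated while giving up very little Fejér monotonicity. Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a nonempty closed convex set, and $A:\mathcal H\to\mathcal H$ an operator. We consider the problem

$$\text{find }x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C,\tag{VIP}$$

with solution set $\mathrm{VI}(C,A)$. Projection methods solve it by looking for a fixed point of a mapping $T$. We measure accuracy by the residual $\|x-Tx\|$, and write $R$ for the initial distance to a solution.

The extragradient method [13] and its single projection variants [6, 9, 22] are Fejér monotone: no step increases the distance to any solution. So are the Krasnosel'skiĭ–Mann and proximal point methods. The Fejér inequality gives a residual of order $N^{-1/2}$ within $N$ steps, and this order is sharp for the proximal point and extragradient methods [8, 7].

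Inertial extrapolation is often added to gain speed, but it destroys Fejér monotonicity. Mu and Peng [15] proposed to extrapolate only at every second step, which keeps the even iterates monotone; see also [10, 19]. Tan, Petruşel, Qin and Yao [21] developed three single projection methods of this kind for pseudo-monotone (VIP). They study weak and linear convergence, and document the gain in speed numerically.

Provable acceleration has come from other mechanisms. Halpern's iteration has residual $O(R/N)$ [18, 14], and related schemes are given in [3, 23, 24]. No deterministic method with $N$ evaluations can guarantee less than $2R/(N+1)$ for all nonexpansive mappings in dimension at least $2N$ [17]. However, Halpern's iteration can reach a solution and leave it again (Example 5.1). For affine $T$, the mean of a Picard orbit also has residual $O(R/N)$, by the telescoping identity used in [11, Theorem 3.1]. That identity fails for nonlinear $T$, and the residual of the mean can then be of order $N^{-1/2}$ (Example 5.2).

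This leaves the question behind alternated inertia: can one have both acceleration and alternated Fejér monotonicity? Asking for monotonicity of the even terms alone is too weak, since they could stay constant while the odd terms run any algorithm. We therefore ask for a sequence $\{w_k\}$ that contains *every* point at which $T$ is evaluated and satisfies

$$\|w_{k+m}-z\|\le\|w_k-z\|\quad\text{for all }k\text{ and all }z\in\operatorname{Fix}T.\tag{1.1}$$

We know of no published method that satisfies (1.1) with a fixed period $m$ and has a dimension-free bound of better order than $N^{-1/2}$.

We prove that period three suffices for the optimal exponent. For a nonexpansive $T$ with a fixed point, and a budget $N$ given in advance, we obtain the residual $O(R\log^2N/N)$ with $m=3$ (Theorem 3.1). For $m\ge3$ we obtain $O(R(\log N)^{2^{4-m}}/N)$. Hence the optimal order $R/N$ needs at most $\log_2\log_2\log_2N+O(1)$ non-monotone steps (Theorem 3.2). Theorem 3.3 treats monotone (VIP) with a known Lipschitz constant.

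The main device is a way of reusing an orbit. A long orbit has a stretch on which $T$ is almost isometric, and hence almost affine, an observation familiar from nonlinear ergodic theory [2, 4]. A jump to a wide average of this stretch pays the whole nonlinearity error. We instead move there gradually, by Picard steps corrected with stored residuals. A summation by parts shows that the error is then weighted by the *second differences* of the averaging weights. Moreover, each corrected step can be certified to be Fejér monotone until the residual is small.

Section 2 contains the definitions and the estimates for the weights. Section 3 presents and analyzes three algorithms. Section 4 derives a linear rate under an error bound. Section 5 gives examples and applications, and Section 6 concludes.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. The constants in $O(\cdot)$ are absolute as well.

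**Definition 2.1.** A list $\xi_1,\dots,\xi_N$ *consists of $m$ Fejér runs* with respect to a set $F$ if it splits into at most $m$ blocks of consecutive terms such that, for every $z\in F$, the distance $\|\xi_i-z\|$ is nonincreasing within each block and never exceeds $\|\xi_1-z\|$.

**Remark 2.1.** Such a list can be put in the form (1.1) without new evaluations. Form $m$ streams of length $N$. Stream $j$ equals $\xi_1$ until block $j$ starts, then follows that block, and afterwards repeats its last point. Each stream is Fejér monotone. Interleaving the streams gives (1.1), with the new points in their original order.

A *kernel* is an absolutely summable real sequence $\rho=(\rho_s)_{s\ge0}$, identified with the power series $\sum_s\rho_s\zeta^s$. Its *mass* is $\sum_s\rho_s$. A *probability kernel* is nonnegative and has mass one. For a bounded sequence $(x_s)$ we put $x[\rho]=\sum_s\rho_sx_s$.

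On $\mathcal H\times\mathcal H$ define

$$B\big((a,b),(a',b')\big)=\langle a,a'\rangle-\langle b,b'\rangle,\qquad Q(X)=B(X,X).$$

A mapping is nonexpansive exactly when $Q(X-X')\ge0$ for all $X,X'$ in its graph. The next identities follow by expanding $Q$. The first is a form of the transportation formula for monotone operators [5].

**Lemma 2.1.** *Let $(Z_s)$ be bounded in $\mathcal H\times\mathcal H$. For a probability kernel $\nu$, a point $X$, and kernels $\rho,\rho'$ of mass zero,*

$$\sum_s\nu_sQ(X-Z_s)=Q(X-Z[\nu])+\tfrac12\sum_{s,s'}\nu_s\nu_{s'}Q(Z_s-Z_{s'}),\tag{2.1}$$

$$B(Z[\rho],Z[\rho'])=-\tfrac12\sum_{s,s'}\rho_s\rho'_{s'}Q(Z_s-Z_{s'}).\tag{2.2}$$

Fix an integer $n\ge10^4$ and put

$$p=2\lceil6\ln n\rceil,\qquad\delta=n^{-3},\qquad\tau_t=t/p.$$

Then $p\ge100$. For $\tau>0$ let $D_\tau=\tau(1-\zeta)$ and $G_\tau=(1+D_\tau)^{-1}$. If $x_s=T^sx_0$ with $T$ linear, then $x[G_\tau]$ is the resolvent $(I+\tau(I-T))^{-1}x_0$. The power $G_\tau^k$ is the probability kernel with coefficients

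$$f(k,\tau,r)=\binom{r+k-1}{r}\frac{\tau^r}{(1+\tau)^{r+k}},\qquad r\ge0,$$

and

$$(1-\zeta)G_\tau^k=\frac{G_\tau^{k-1}-G_\tau^k}{\tau},\qquad\partial_\tau G_\tau^k=-k(1-\zeta)G_\tau^{k+1}.\tag{2.3}$$

For integers $t\ge p$ define the probability kernels

$$\pi_t=\zeta^tG_{\tau_t}^p,\qquad h_t=p\,\zeta^{t+1}\int_{\tau_t}^{\tau_{t+1}}G_\tau^{p+1}\,d\tau.$$

By (2.3),

$$\pi_{t+1}=\zeta\pi_t-(1-\zeta)h_t.\tag{2.4}$$

Let $\mathcal K_t$ be the family of kernels $\zeta^{t+i}D_\tau^jG_\tau^k$, where $i,j,k$ are integers and

$$|i|\le1,\qquad0\le j\le p/2,\qquad|k-p|\le2,\qquad|\tau-\tau_t|\le1/p.$$

Let $\mathcal P_t$ be the subfamily with $j=0$. It consists of probability kernels.

**Lemma 2.2.** *Let $p\le t\le n/10$ and $\rho\in\mathcal K_t$.*

(a) *We have $\sup_s|\rho_s|\lesssim\sqrt p/t$ and $\sum_{s>10t}|\rho_s|\lesssim\delta^2$.*

(b) *If $j=p/2$ and $k\ge p$, then $\sum_s|\rho_s|\lesssim\delta$.*

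(c) *If $\nu\in\mathcal P_t$ and $0\le F_s\lesssim1$, then $\sum_s\nu_sF_s\lesssim\sum_s\pi_{t,s}F_s+\delta$.*

*Proof.* Note that $0.99\,t/p\le\tau\le1.01\,t/p$.

(a) For $\zeta=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, we have $\operatorname{Re}D_\tau\ge0$ and $|D_\tau|\ge2\tau|\theta|/\pi$. Since $k-j\ge2p/5$,

$$|D_\tau^jG_\tau^k|\le\frac{|D_\tau|^j}{(1+|D_\tau|^2)^{k/2}}\le(1+|D_\tau|^2)^{-p/5}\le\frac1{1+p|D_\tau|^2/5}.\tag{2.5}$$

Integration in $\theta$ gives $|\rho_s|\lesssim1/(\tau\sqrt p)\lesssim\sqrt p/t$.

On the circle $|\zeta|=\varrho:=1+1/(2\tau)$ we have $|G_\tau|\le2$ and $|D_\tau G_\tau|=|1-G_\tau|\le3$. Also $\varrho\ge2^{1/(2\tau)}$. Cauchy's estimate gives

$$\sum_{s>10t}|\rho_s|\le3^{p+2}\sum_{r\ge9t}\varrho^{-r}\lesssim n(3/16)^p\le\delta^2.$$

(b) The second expression in (2.5) is now at most $2^{-p/2}\le n^{-4}$. This bounds each coefficient, and (a) bounds the tail.

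(c) We have

$$\frac{f(k+1,\tau,r)}{f(k,\tau,r)}=\frac{r+k}{k(1+\tau)},\qquad\frac{f(k,\tau,r+1)}{f(k,\tau,r)}=\frac{(r+k)\tau}{(r+1)(1+\tau)},\qquad\partial_\tau\ln f=\frac{r-k\tau}{\tau(1+\tau)}.$$

For $t/20\le r\le10t$, both ratios lie between positive absolute constants, and the derivative is $O(p)$. To pass from $\pi_{t,s}$ to $\nu_s$ we change $k$ by at most $2$, $r$ by at most $1$, and $\tau$ by at most $1/p$. Thus $\nu_s\lesssim\pi_{t,s}$ for $1.1t\le s\le10t$.

The mass of $\nu$ above this range is $O(\delta^2)$ by (a). For the mass below it, put $\vartheta=\tau/(1+\tau)$. Then $\vartheta^{-1}\le e^{1/\tau}$ and $G_\tau(\vartheta)=(1+\tau)/(1+2\tau)\le e^{-0.4}$. Hence

$$\sum_{s<1.1t}\nu_s\le\vartheta^{-t/10-1}G_\tau(\vartheta)^k\lesssim e^{p/9-0.4p}\le e^{-p/4}\le\delta.\qquad\square$$

## 3. Main Results

We work under the following conditions, in which $a_0$ is the initial point.

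(C1) The mapping $T:\mathcal H\to\mathcal H$ has a fixed point, and $\|Tx-z\|\le\|x-z\|$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$.

(C2) For some $z^*\in\operatorname{Fix}T$ and $R=\|a_0-z^*\|$, the inequality $\|Tx-Ty\|^2\le\|x-y\|^2+\delta R^2$ holds on the closed ball with center $z^*$ and radius $R$.

Both conditions hold for every nonexpansive mapping with a fixed point. The tolerance in (C2) is needed only for (VIP).

### 3.1. The first algorithm

Our basic method consists of two Picard runs and one corrected Picard run.

---

**Algorithm 3.1** (three runs).

**Initialization:** Take $a_0\in\mathcal H$ and $n\ge10^4$. Put $M=\lfloor n/10\rfloor$.

**Step 1.** Compute $a_{i+1}=Ta_i$ for $0\le i<n$. Put $u_0=\frac1n\sum_{i<n}a_i$.

**Step 2.** Compute $u_{s+1}=Tu_s$ for $0\le s<2n$. Choose $b\in\{0,\dots,n-1\}$ minimizing

$$\sum_{s,s'=0}^{10M}\frac{\|u_{b+s}-u_{b+s'}\|^2-\|u_{b+s+1}-u_{b+s'+1}\|^2}{(1+s+s')^3}.\tag{3.1}$$

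Write $x_s=u_{b+s}$, $g_s=x_s-x_{s+1}$ and $\bar x_s=(x_s+x_{s+1})/2$.

**Step 3.** Put $y_p=x_0+\sum_{s\le10M}\pi_{p,s}(x_s-x_0)$. For $t=p,p+1,\dots$, compute $Ty_t$ and

$$c_t=\sum_{s\le10M}h_{t,s}g_s,\qquad y_{t+1}=Ty_t-c_t.$$

Continue if $t<M$ and

$$\|c_t\|^2\le2\sum_{s\le10M}h_{t,s}\langle g_s,Ty_t-\bar x_s\rangle.\tag{3.2}$$

Otherwise set $\bar t=t$, stop, and return $y_{\bar t}$.

---

**Remark 3.1.** The algorithm makes at most $4n$ evaluations and does not use $R$. It stores $O(n)$ vectors. The last candidate $y_{\bar t+1}$ is discarded without being evaluated, but we use it in the proof.

**Lemma 3.1.** *Under (C1), the evaluation points consist of three Fejér runs with respect to $\operatorname{Fix}T$.*

*Proof.* Let $z\in\operatorname{Fix}T$. The two Picard runs are Fejér monotone. The points $u_0$ and $y_p$ are convex combinations of earlier orbit points, so they are no farther from $z$ than $a_0$ is. The inequality $\|x_{s+1}-z\|\le\|x_s-z\|$ means that $\langle g_s,\bar x_s-z\rangle\ge0$. Hence (3.2) gives

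$$\|y_{t+1}-z\|^2-\|Ty_t-z\|^2=\|c_t\|^2-2\sum_{s\le10M}h_{t,s}\langle g_s,Ty_t-z\rangle\le0.$$

Finally, $\|Ty_t-z\|\le\|y_t-z\|$ by (C1). $\square$

We now assume (C1) and (C2). The case $R=0$ is trivial, so we translate and scale to have $z^*=0$ and $R=1$. The analysis up to (3.12) concerns only Steps 2 and 3. It is valid for any $u_0$ in the unit ball and any integer $M$ with $p<M\le n/10$.

Extend $(x_s)$ to the whole orbit, and put

$$Z_s=(x_s,x_{s+1}),\qquad q(s,s')=Q(Z_s-Z_{s'})+\delta\in[0,5].$$

Thus $Z[\rho]=(x[\rho],x[\zeta\rho])$. Define

$$W=\sum_{s,s'\le10M}\frac{q(s,s')}{(1+s+s')^3},\qquad\eta^2=p^3W+n^{-2},\qquad\sigma_t=\delta+\frac p{t^2}\sum_{s,s'\le10t}q(s,s').$$

The sum of (3.1) over $b$ telescopes, so the choice of $b$ gives

$$W\lesssim\delta+\frac1n\sum_{s,s'\le10M}\frac{\|u_s-u_{s'}\|^2}{(1+s+s')^3}.\tag{3.3}$$

**Lemma 3.2.** *For $p\le t\le M$ and $\rho,\rho'\in\mathcal K_t$,*

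$$\sum_{s,s'}|\rho_s||\rho'_{s'}|\,q(s,s')\lesssim\sigma_t.\tag{3.4}$$

*Moreover,*

$$\sigma_t\lesssim\frac{\eta^2\tau_t}p,\qquad\sum_{t=p}^M\frac{\sigma_t}{\tau_t^2}\lesssim\eta^2.\tag{3.5}$$

*Proof.* By Lemma 2.2(a), the terms of (3.4) with $s,s'\le10t$ contribute $O(\sigma_t)$, and the others contribute $O(\sqrt p\,\delta^2)$. Next, $\sigma_t\lesssim\delta+ptW$, which gives the first bound in (3.5). Interchanging sums gives

$$\sum_{t=p}^M\frac{\sigma_t}{\tau_t^2}\lesssim p\delta+p^3\sum_{s,s'\le10M}q(s,s')\sum_{t\ge\max\{p,\,s/10,\,s'/10\}}t^{-4}\lesssim p\delta+p^3W.\qquad\square$$

In (2.2) we may replace $Q(Z_s-Z_{s'})$ by $q(s,s')$, because the masses vanish. Hence (3.4) gives

$$|B(Z[\rho],Z[\rho'])|\lesssim\sigma_t\tag{3.6}$$

whenever each of $\rho,\rho'$ is either a member of $\mathcal K_t$ with $j\ge1$ or a difference of two members of $\mathcal P_t$.

The next lemma is the central estimate. It bounds the deviation $e_t=y_t-x[\pi_t]$ from the moving average, and the increment $d_t=e_t-e_{t+1}$ of this deviation.

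**Lemma 3.3.** *We have $\|e_t\|+\|e_{t+1}\|\lesssim\eta\tau_t$ for $p\le t\le\bar t$, and*

$$\|y_{\bar t}-Ty_{\bar t}\|\lesssim\eta+\|x[(1-\zeta)\pi_{\bar t}]\|.$$

*Proof.* For $p\le t\le\bar t$ put $E_t=(e_t,e_{t+1})$ and $Y_t=Z[\pi_t]+E_t$. By (2.4) and Lemma 2.2(a), we have $\|e_p\|\lesssim\delta$ and

$$Y_t=\big(y_t,\;Ty_t-c_t+x[(1-\zeta)h_t]\big)=\big(y_t,\;Ty_t+O(\delta)\big).\tag{3.7}$$

These points $y_t$ lie in the unit ball. By (C2) there is an absolute constant $c_0$ such that

$$F_t(s):=Q(Y_t-Z_s)+c_0\delta\ge0,\qquad Q(Y_{t+1}-Y_t)\ge-c_0\delta\quad(t<\bar t).$$

Also $F_t(s)\lesssim1$. Put $\mu_t=\sum_s\pi_{t,s}F_t(s)\ge0$.

*The deviation.* By (2.1) and (3.4),

$$\mu_t=Q(E_t)+O(\sigma_t)=\|e_t\|^2-\|e_{t+1}\|^2+O(\sigma_t).\tag{3.8}$$

Since $\mu_t\ge0$, summation and (3.5) give $\|e_{t+1}\|^2\lesssim t\eta^2\tau_t/p=\eta^2\tau_t^2$. This proves the first assertion. The weights $\tau_t^{-2}$ decrease and $\tau_p=1$, so (3.8) also gives

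$$\sum_{t=p}^{\bar t}\frac{\mu_t+\sigma_t}{\tau_t^2}\lesssim\|e_p\|^2+\eta^2\lesssim\eta^2.\tag{3.9}$$

*The cross terms.* Let $\nu\in\mathcal P_t$. By (2.1), (3.4) and Lemma 2.2(c), we have $|Q(Y_t-Z[\nu])|\lesssim\mu_t+\sigma_t$. On the other hand,

$$Q(Y_t-Z[\nu])=Q(E_t)-2B(E_t,Z[\nu-\pi_t])+Q(Z[\nu-\pi_t]).$$

With (3.6) and (3.8), this yields $|B(E_t,Z[\nu-\pi_t])|\lesssim\mu_t+\sigma_t$.

Say that a kernel $\rho$ of mass zero has *size $a$ at $t$* if it is an integral of members of $\mathcal P_t$ against a signed measure of total variation $O(a)$. Such a measure has total mass zero, so

$$|B(E_t,Z[\rho])|\lesssim a(\mu_t+\sigma_t),\qquad|Q(Z[\rho])|\lesssim a^2\sigma_t.\tag{3.10}$$

*Differences of the weights.* By (2.3) and (2.4), the kernel

$$\Delta_t:=\pi_{t+1}-\pi_t=-(1-\zeta)(\pi_t+h_t)$$

has size $1/\tau_t$ both at $t$ and at $t+1$. For $t>p$, (2.3) also gives

$$h_t-h_{t-1}=-(1-\zeta)\,p\int_{\tau_{t-1}}^{\tau_t}\Big(\zeta^tG_\tau^{p+1}+(p+1)\zeta^{t+1}\int_\tau^{\tau+1/p}G_{\tau'}^{p+2}\,d\tau'\Big)d\tau.$$

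Thus $\Delta_t-\Delta_{t-1}=-(1-\zeta)(\Delta_{t-1}+h_t-h_{t-1})$ is $(1-\zeta)^2$ times a nonnegative mixture, of mass at most $5$, of members of $\mathcal P_t$ with $k\ge p$. Two applications of the first identity in (2.3) show that $\Delta_t-\Delta_{t-1}$ has size $1/\tau_t^2$ at $t$.

*Summation by parts.* We have $Y_{t+1}-Y_t=E_{t+1}-E_t+Z[\Delta_t]$ and $Q(E_{t+1}-E_t)=\|d_t\|^2-\|d_{t+1}\|^2$. Hence, for $p\le t<\bar t$,

$$\|d_{t+1}\|^2-\|d_t\|^2\le2B(E_{t+1}-E_t,Z[\Delta_t])+Q(Z[\Delta_t])+c_0\delta.$$

If $\bar t>p$, the sum of the bilinear terms is twice

$$B(E_{\bar t},Z[\Delta_{\bar t-1}])-B(E_p,Z[\Delta_p])-\sum_{t=p+1}^{\bar t-1}B(E_t,Z[\Delta_t-\Delta_{t-1}]).$$

We apply (3.10), (3.9) and (3.5), together with $\|d_p\|\lesssim\eta$ and $n\delta\le\eta^2$. The result, which also holds if $\bar t=p$, is

$$\|d_{\bar t}\|^2\lesssim\eta^2+\mu_{\bar t}/\tau_{\bar t}.$$

By (3.8) and the first assertion, $\mu_{\bar t}\lesssim\eta\tau_{\bar t}\|d_{\bar t}\|+\eta^2\tau_{\bar t}$. Therefore $\|d_{\bar t}\|\lesssim\eta$. Finally, subtracting the two components in (3.7) gives

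$$y_{\bar t}-Ty_{\bar t}=d_{\bar t}+x[(1-\zeta)\pi_{\bar t}]+O(\delta).\qquad\square$$

We next show that the test (3.2) can fail only when the averaged residual is already small.

**Lemma 3.4.** *If $\bar t<M$, then $\|x[(1-\zeta)\pi_{\bar t}]\|\lesssim\eta$.*

*Proof.* Write $t=\bar t$, $e=e_{t+1}$ and $I=[\tau_t,\tau_{t+1}]$. For $\tau\in I$ put $\nu_\tau=\zeta^{t+1}G_\tau^{p+1}$ and

$$v(\tau)=e+x[\zeta^{t+1}G_\tau^p],\qquad\gamma(\tau)=x[(1-\zeta)\nu_\tau],\qquad\beta(\tau)=x[(1-\zeta)\zeta^{t+1}G_\tau^p].$$

*Claim 1: $\|\gamma(\tau)\|\lesssim\eta$ for some $\tau\in I$.* We have $v'=-p\gamma$, $v(\tau_t)=Ty_t+O(\delta)$ and $c_t=v(\tau_t)-v(\tau_{t+1})+O(\delta)$. Hence

$$\|c_t\|^2=2p\int_I\langle\gamma(\tau),v(\tau_t)-v(\tau)\rangle\,d\tau+O(\delta).$$

The right side of (3.2) minus its left side therefore equals

$$2p\int_I\sum_s\nu_{\tau,s}\langle g_s,v(\tau)-\bar x_s\rangle\,d\tau+O(\delta).$$

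Since the test fails, the integrand is at most $O(\delta)$ at some $\tau\in I$. Now $v(\tau)-\bar x[\nu_\tau]=e+(\tau+\frac12)\gamma(\tau)$. Also, by (3.4),

$$\sum_s\nu_{\tau,s}\langle g_s,\bar x_s-\bar x[\nu_\tau]\rangle=\tfrac14\sum_{s,s'}\nu_{\tau,s}\nu_{\tau,s'}Q(Z_s-Z_{s'})=O(\sigma_t).$$

It follows that $\tau\|\gamma(\tau)\|^2\le\|e\|\|\gamma(\tau)\|+O(\sigma_t)$. Lemma 3.3 and (3.5) prove the claim.

*Claim 2: $\|\beta(\tau)\|\lesssim\eta$ for the same $\tau$.* We use an approximate interpolation inequality in the spirit of Kallman and Rota [12]. For $1\le j\le p/2$ put $\varphi_j=D_\tau^j\nu_\tau\in\mathcal K_t$ and $\alpha_j=\|x[\varphi_j]\|^2$. Direct expansion gives, for $j\le p/2-2$,

$$\tau B(Z[\varphi_j],Z[\varphi_{j+1}])=\alpha_{j+1}+\langle x[\zeta\varphi_j],x[\varphi_{j+2}]\rangle.$$

Also $\|x[\zeta\varphi_j]\|^2=\alpha_j-Q(Z[\varphi_j])$. By (3.6),

$$2\alpha_{j+1}\le\alpha_j+\alpha_{j+2}+O(\tau\sigma_t).$$

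Thus $j\mapsto\alpha_j+c\tau\sigma_tj^2$ is convex for an absolute constant $c$. Its first increment is at most its average increment, whence

$$\alpha_2\le\alpha_1+\alpha_{p/2}+O(p\tau\sigma_t)\lesssim\eta^2\tau^2.$$

Here we used Claim 1, Lemma 2.2(b) and (3.5). Since $\tau\beta(\tau)=x[\varphi_1+\varphi_2]$, the claim follows.

*Conclusion.* For every $\tau\in I$ we have $\beta=(1+\tau)\gamma-\tau\gamma^+$, where $\gamma^+=x[\zeta(1-\zeta)\nu_\tau]$. Hence, by (3.6),

$$\|\beta\|^2\ge(1+\tau)\|\gamma\|^2-\tau\|\gamma^+\|^2=\|\gamma\|^2+\tau^{-1}Q(Z[D_\tau\nu_\tau])\ge\|\gamma\|^2-O(\eta^2).$$

By (2.3), $\beta'=-(p/\tau)(\beta-\gamma)$, so $\|\beta'\|\lesssim p(\|\beta\|+\eta)$ on $I$. The length of $I$ is $1/p$, so Gronwall's inequality and Claim 2 give $\|\beta(\tau_t)\|\lesssim\eta$. Finally, by (3.6),

$$\|x[(1-\zeta)\pi_t]\|^2=\|\beta(\tau_t)\|^2+\tau_t^{-2}Q(Z[D_{\tau_t}\pi_t])\lesssim\eta^2.\qquad\square$$

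Lemmas 3.3 and 3.4 together give

$$\|y_{\bar t}-Ty_{\bar t}\|\lesssim p^{3/2}W^{1/2}+n^{-1}+\|x[(1-\zeta)\pi_M]\|.\tag{3.11}$$

To estimate the last term, let $S$ and $S'$ be independent random indices with laws $\zeta^MG_{\tau_M}^{p-1}$ and $G_{\tau_M}$. Then $\mathbb ES'=\tau_M$, and (2.3) gives

$$x[(1-\zeta)\pi_M]=\tau_M^{-1}\,\mathbb E(x_S-x_{S+S'}).\tag{3.12}$$

**Theorem 3.1.** *Suppose that (C1) and (C2) hold, as they do if $T$ is nonexpansive and has a fixed point. Then Algorithm 3.1 makes at most $4n$ evaluations, its evaluation points consist of three Fejér runs with respect to $\operatorname{Fix}T$, and*

$$\|y_{\bar t}-Ty_{\bar t}\|\lesssim\frac{R\log^2n}{n}.$$

*Proof.* By Lemma 3.1 and Remark 3.1, only the estimate remains. We begin with the classical argument for Baillon's theorem [2]. For $y$ in the unit ball,

$$\frac1n\sum_{i<n}\|Ty-a_i\|^2\le\frac1n\sum_{i<n}\|Ty-a_{i+1}\|^2+\frac4n\le\frac1n\sum_{i<n}\|y-a_i\|^2+\frac5n.$$

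Subtracting $\frac1n\sum_{i<n}\|a_i-u_0\|^2$ gives $\|Ty-u_0\|^2\le\|y-u_0\|^2+5/n$. Hence $\|u_s-u_0\|^2\le5s/n$, and $\|u_s-u_{s'}\|^2\le10(s+s')/n$. By (3.3),

$$W\lesssim\delta+\frac1{n^2}\sum_{j=0}^{2n}\frac{j(j+1)}{(1+j)^3}\lesssim\frac p{n^2}.$$

By (3.12), the last term in (3.11) is at most $2p/M$. Thus the residual is $O(p^2/n)$. $\square$

### 3.2. The second algorithm

Additional runs reduce the logarithmic factor quickly. In this subsection $T$ is nonexpansive with a fixed point, and we keep the normalization $z^*=0$, $R=1$. Restarting from averages is a familiar technique; see [1] for its use under sharpness assumptions.

Given a point $v_0$ and positive integers $\ell,n'$, define $\operatorname{Av}(v_0;\ell,n')$ as follows. Compute $v_i=T^iv_0$ for $i<n'+\ell$. Let $\bar v_b$ be the mean of $v_b,\dots,v_{b+\ell-1}$, and let $V_b$ be their mean squared distance from $\bar v_b$. Return $\bar v_b$ for an index $0\le b<n'$ that minimizes $V_b-V_{b+1}$.

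---

**Algorithm 3.2** ($r+2$ runs).

**Initialization:** Take $a_0\in\mathcal H$, a sufficiently large $n$, and $r\ge1$ with $2^r\le4\log_2p$. Put $\omega=p^{4/2^r}$ and

$$n_j=\lceil2^{-j}n\rceil,\qquad\ell_j=\lceil4^{-j}n\omega^{-2^j}\rceil,\qquad M=\lceil n/p^3\rceil.$$

**Step 1.** Put $v^0=a_0$, and $v^{j+1}=\operatorname{Av}(v^j;\ell_j,n_j)$ for $0\le j<r$.

**Step 2.** Perform Steps 2 and 3 of Algorithm 3.1 with $u_0=v^r$ and this $M$.

---

Here $n$ must exceed an absolute constant, chosen so that $p<M\le n/10$ and every rounded quantity with $j<r$ is at least one. This is possible because $4^{-j}n\omega^{-2^j}\ge n/(16p^2\log_2^2p)$.

**Lemma 3.5.** *If $\|T^iv_0-v_0\|\le\varepsilon\ell$ for $0\le i\le\ell$, then $v=\operatorname{Av}(v_0;\ell,n')$ satisfies*

$$\|T^kv-v\|\le\varepsilon\big(k+\ell\sqrt{k/n'}\big)\qquad\text{for all }k\ge0.$$

*Proof.* The chosen index satisfies $V_b-V_{b+1}\le V_0/n'\le\sigma:=\varepsilon^2\ell^2/n'$. Apply (2.1) with $X=(y,Ty)$ and the uniform kernel on the chosen window. Its left side is nonnegative, and its last term is $V_b-V_{b+1}$. Hence

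$$\|Ty-\bar v_{b+1}\|^2\le\|y-v\|^2+\sigma\qquad\text{for all }y.$$

Also $\|\bar v_{b+1}-v\|=\|v_{b+\ell}-v_b\|/\ell\le\varepsilon$. Thus $\|Ty-v\|\le\varepsilon+(\|y-v\|^2+\sigma)^{1/2}$. Induction gives $\|T^kv-v\|\le\varepsilon k+\sqrt{\sigma k}$. $\square$

**Theorem 3.2.** *For all integers $m\ge3$ and $N\ge2$ there is a deterministic method with the following property. For every nonexpansive $T:\mathcal H\to\mathcal H$ with a fixed point, it makes at most $N$ evaluations, its evaluation points consist of $m$ Fejér runs, and the last of these points, $y$, satisfies*

$$\|y-Ty\|\lesssim\frac{(\log N)^{2^{4-m}}}{N}\operatorname{dist}(a_0,\operatorname{Fix}T).$$

*In particular, $m=\log_2\log_2\log_2N+O(1)$ runs give the optimal order $1/N$ for large $N$.*

*Proof.* For $N$ below an absolute constant, evaluate and return $a_0$. Otherwise run Algorithm 3.2 with $n=\lfloor N/9\rfloor$ and the largest admissible $r\le m-2$. Then either $\omega=p^{2^{4-m}}$ or $\omega<4$. Step 1 uses at most $6n$ evaluations and Step 2 at most $3n$. The statement about runs follows as in Lemma 3.1.

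Lemma 3.5 applies at stage $j$ with $\varepsilon_0=2/\ell_0$ and

$$\varepsilon_{j+1}=\varepsilon_j\Big(1+\frac{\ell_j}{\sqrt{n_j\ell_{j+1}}}\Big)\le\varepsilon_j(1+4\cdot2^{-j/2}).$$

Thus $\varepsilon:=\varepsilon_{r-1}\lesssim\omega/n$. Put $\Lambda=\ell_{r-1}^2/n_{r-1}\le4n/p^4$. By Lemma 3.5 and nonexpansiveness,

$$\|u_{s+k}-u_s\|\le\varepsilon(k+\sqrt{\Lambda k})\qquad\text{for all }s,k\ge0.$$

Hence (3.3) gives $W\lesssim\delta+\varepsilon^2(M+\Lambda p)/n\lesssim\delta+\varepsilon^2/p^3$. By (3.12) and Jensen's inequality, the last term in (3.11) is at most $\varepsilon(1+\sqrt{\Lambda/\tau_M})\le3\varepsilon$. The residual is therefore $O(\omega/n)$. $\square$

### 3.3. The third algorithm

We return to (VIP) and assume the following.

(C3) The set $\mathrm{VI}(C,A)$ is nonempty, and $A$ is $L$-Lipschitz on $\mathcal H$ with $L$ known. Moreover, $A$ is pseudo-monotone: $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

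We combine Nemirovski's inner iteration [16] with the correction step of Tseng [22] and Solodov and Svaiter [20]. Let $N_C$ denote the normal cone of $C$.

---

**Algorithm 3.3** (three runs for (VIP)).

**Initialization:** Take $a_0\in\mathcal H$ and $n\ge10^4$. Put $\lambda=1/(2L)$ and $K=\lceil3\log_2n\rceil+8$.

**Step 1.** For $w\in\mathcal H$ define the trial points $\xi_0=w$ and $\xi_j=P_C(w-\lambda A\xi_{j-1})$, $1\le j\le K$. Put

$$Tw=\xi_K+\lambda(A\xi_{K-1}-A\xi_K).$$

**Step 2.** Run Algorithm 3.1 for this $T$. For its output $w$, return $\xi=\xi_K$ and $v=(w-Tw)/\lambda$.

---

We call the points at which $T$ is evaluated the *iterates*.

**Theorem 3.3.** *Under (C3), the iterates of Algorithm 3.3 consist of three Fejér runs with respect to $\mathrm{VI}(C,A)$. The trial points of an iterate $w$ lie within $2\|w-P_C(w-\lambda Aw)\|$ of it. The algorithm uses at most $N=4n(K+1)$ projections and at most $N$ evaluations of $A$. If $A$ is also monotone, then*

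$$v\in A\xi+N_C(\xi),\qquad\|v\|\lesssim\frac{L\log^3N}{N}\operatorname{dist}(a_0,\mathrm{VI}(C,A)).$$

*Proof.* Fix $w$ and put $d=\|w-\xi_1\|$. The mapping $y\mapsto P_C(w-\lambda Ay)$ is a $\frac12$-contraction; call its fixed point $Jw$. Then $\|\xi_j-\xi_{j-1}\|\le2^{1-j}d$, which gives the claim about trial points. It also gives

$$\|Tw-\xi_K\|\le2^{-K}d,\qquad\|Tw-Jw\|\le3\cdot2^{-K}d.$$

Since $\|\xi_K-\xi_1\|\le\frac12\|\xi_K-w\|+2^{-K}d$, we have $\|w-\xi_K\|\ge d/2$. Hence $\|w-Tw\|\ge d/4$, and $\operatorname{Fix}T=\mathrm{VI}(C,A)$.

By the definition of $\xi_K$, the vector $v=(w-Tw)/\lambda$ belongs to $A\xi_K+N_C(\xi_K)$. For a solution $z$, pseudo-monotonicity gives $\langle v,\xi_K-z\rangle\ge0$. Therefore

$$\|Tw-z\|^2-\|w-z\|^2=\|Tw-\xi_K\|^2-\|w-\xi_K\|^2-2\lambda\langle v,\xi_K-z\rangle\le0.$$

Thus (C1) holds, and Lemma 3.1 applies.

If $A$ is monotone, then $J$ is the resolvent of $\lambda(A+N_C)$, so it is nonexpansive. Let $z^*$ be the solution nearest to $a_0$. On the ball in (C2) we have $d\le4\|w-Tw\|\le8R$, and so $\|Tw-Jw\|\le24\cdot2^{-K}R$. For $w,w'$ in this ball it follows that

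$$\|Tw-Tw'\|^2\le\|w-w'\|^2+192\cdot2^{-K}R^2\le\|w-w'\|^2+\delta R^2.$$

Theorem 3.1 now gives $\|v\|\lesssim LR\log^2n/n\lesssim LR\log^3N/N$. $\square$

## 4. Linear convergence rate

Under an error bound, repetition of Algorithm 3.1 gives linear convergence with an almost linear dependence on the error bound constant.

(C4) The mapping $T$ is nonexpansive, has a fixed point, and satisfies $\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa\|x-Tx\|$ for all $x$, with a known $\kappa\ge2$.

**Theorem 4.1.** *Assume (C4), and let $R=\operatorname{dist}(a_0,\operatorname{Fix}T)$. Run Algorithm 3.1 in cycles, each starting from the previous output, with a suitable $n\lesssim\kappa\log^2\kappa$. Then the evaluation points converge strongly to a fixed point. After $i$ cycles they all lie within $2^{1-i}R$ of it. Fejér monotonicity fails at no more than two steps per cycle.*

*Proof.* Let $c$ be the constant in Theorem 3.1, and choose $n$ with $c\kappa\log^2n/n\le1/2$. Each cycle then halves the distance to $\operatorname{Fix}T$. Let $z_i$ be the fixed point nearest to the output of cycle $i$. By Lemma 3.1, all later points lie within $2^{-i}R$ of $z_i$. Hence the sequence is Cauchy, its limit is a fixed point, and the stated bound holds. The last assertion follows from Lemma 3.1. $\square$

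## 5. Examples and applications

The two examples show why the obvious accelerated schemes do not give Theorem 3.1.

**Example 5.1.** Let $T$ be the rotation of the plane by $2\pi/k$, where $k>m$, and let $a_0\ne0$. Halpern's iterates $x_0=a_0$, $x_j=(a_0+jTx_{j-1})/(j+1)$ are the means of $a_0,\dots,T^ja_0$. Thus $x_{k-1}=0$ is the fixed point, while $x_{k-1+m}\ne0$. So Halpern's iteration does not satisfy (1.1) for any fixed period.

**Example 5.2.** Let $N\ge4$ and $\theta=1-1/(2N)$. The mapping

$$T(s,t)=\big(-\theta s,\ \sqrt{1-\theta^2}\,\max\{\tfrac12-|s|,0\}\big)$$

is nonexpansive on $\mathbb R^2$, and its fixed point is within distance $2$ of $a_0=(1,0)$. For $i<N$ we have $T^ia_0=((-\theta)^i,0)$. The mean of these points is $(s,0)$ with $|s|\le1/N$. Its residual is at least $1/(4\sqrt{2N})$.

Theorems 3.1 and 3.2 apply directly to the proximal point and Douglas–Rachford mappings of solvable monotone problems. They also apply to $T=P_C(I-\lambda A)$ when $A$ is $\beta$-cocoercive, $0<\lambda\le2\beta$, and (VIP) has a solution. In that case each evaluation costs a single projection, there are no trial points, and every point at which $A$ is evaluated belongs to one of the Fejér runs.

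## 6. Conclusions

For nonexpansive mappings with a fixed point and a prescribed budget, three Fejér monotone runs suffice to reach the optimal residual up to a factor $\log^2N$. The same holds, with one more logarithm, for the iterates of a projection method for solvable monotone variational inequalities with a known Lipschitz constant.

These results count evaluations and projections. We have not optimized the constants or the auxiliary arithmetic, and we make no claim about numerical performance. For pseudo-monotone operators we prove the monotonicity of the runs, but no accelerated rate. We do not know whether period two suffices for the rate $N^{-1+o(1)}$, or whether a fixed period suffices for $O(1/N)$.
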